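# A Generalized Proximal Point Algorithm with Freely Varying Bounded Parameters and its Sharp Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized proximal point algorithm for a maximal monotone operator with a root in a Hilbert space. The proximal parameters $\lambda_n>0$ and the relaxation factors $\gamma_n\in(0,2]$ may both change at every iteration, with no restriction on their variation. The residual then need not decrease, so the usual proof of a last-iterate rate fails. Let $\sigma_N=\sum_{n<N}\gamma_n(2-\gamma_n)\lambda_n^2$, and measure the residual by the Yosida approximation of index $\mu\ge\max_{n<N}\lambda_n$. We prove that the reciprocal of the worst-case squared residual after $N$ iterations, from unit initial distance, lies between $\mathrm e(\sigma_N-7\mu^2)$ and $\mathrm e(\sigma_N+\mu^2)$. We find the worst case exactly when all $\gamma_n\ge1$, and also when under-relaxed steps avoid short initial and final stretches of the schedule. Along each trajectory with $\sup_n\lambda_n\le\mu$ and $\sigma_N\to\infty$, the squared residual is $o(1/\sigma_N)$.

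**Key words:** Proximal Point Algorithm, Maximal Monotone Operator, Variable Parameters, Yosida Approximation, Convergence Rate

## 1 Introduction

Let $T:\mathbb H\to2^{\mathbb H}$ be a maximal monotone operator on a real Hilbert space. We consider the problem
$$0\in T(v),$$
and assume throughout that it has a solution $v^*$. The resolvent and the Yosida approximation of $T$ are
$$J_\lambda=(I+\lambda T)^{-1},\qquad T_\lambda=\tfrac1\lambda(I-J_\lambda).$$
The proximal point algorithm (PPA) [13, 16] applies resolvents repeatedly. Its generalized form, studied by Eckstein and Bertsekas [10], is
$$v_{n+1}=\gamma_nJ_{\lambda_n}(v_n)+(1-\gamma_n)v_n,\qquad \lambda_n>0,\quad \gamma_n\in(0,2].\tag{1}$$
We write
$$R=\|v_0-v^*\|,\qquad b_n=(\gamma_n-1)\lambda_n,\qquad d_n=\lambda_n^2-b_n^2=\gamma_n(2-\gamma_n)\lambda_n^2,\qquad \sigma_N=\sum_{n<N}d_n.$$

For constant parameters $\lambda_n\equiv\lambda$ and $\gamma_n\equiv\gamma\in(0,2)$, Corman and Yuan [7, Theorem 3.1] proved that
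$$\|T_\lambda(v_N)\|^2\le\frac{R^2}{\gamma(2-\gamma)\lambda^2(N+1)}.\tag{2}$$
Their proof combines two facts: the squared residuals are summable, and they do not increase. The first fact survives when the parameters vary. The second does not.

**Example 1.** If $T$ is the normal cone operator of $\{0\}$, then
$$\|T_{\lambda_{n+1}}(v_{n+1})\|=|1-\gamma_n|\frac{\lambda_n}{\lambda_{n+1}}\|T_{\lambda_n}(v_n)\|,$$
and the factor can exceed $1$. Fixing the index of the residual does not restore monotonicity. The four pairs
$$((-8,0),(4,0)),\quad((-6,-2),(6,2)),\quad((-14,0),(4,-1)),\quad((-14,0),(0,0))$$
form a monotone set. Let $T$ be a maximal monotone extension of it on $\mathbb R^2$. With $v_0=0$ and $\lambda_0=\gamma_0=1$ we get $v_1=(-6,-2)$, and $\|T_2(v_1)\|^2=17>16=\|T_2(v_0)\|^2$.

Our purpose is to find the rate of the last iterate in spite of this. Given the parameters and $\mu>0$, let $W_N(\mu)$ be the least constant such that
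$$\|T_\mu(v_N)\|^2\le W_N(\mu)R^2$$
for all $\mathbb H$, $T$, $v^*$ and $v_0$. Skew linear operators on the plane give the lower bound
$$L_N(\mu)=\sup_{s>0}\ \frac{s}{1+s\mu^2}\prod_{n<N}\frac{1+sb_n^2}{1+s\lambda_n^2}.$$
We prove the following.

1. For every schedule with $\max_{n<N}\lambda_n\le\mu$ (Theorems 3.1 and 3.2),
$$\max\Big\{\sigma_N+\tfrac23\mu^2,\ \mathrm e(\sigma_N-7\mu^2)\Big\}\le\frac1{W_N(\mu)}\le\mathrm e(\sigma_N+\mu^2).\tag{3}$$
Thus $\sigma_NW_N(\mu)\to1/\mathrm e$ as $\sigma_N/\mu^2\to\infty$, uniformly over schedules.
2. If $\sup_n\lambda_n\le\mu$ and $\sigma_N\to\infty$, then $\|T_\mu(v_N)\|^2=o(1/\sigma_N)$ (Theorem 3.3).
3. If all $\gamma_n\in[1,2]$ and $\mu\ge\max_{n<N}b_n$, then $W_N(\mu)=L_N(\mu)$. Equality also holds if $\max_{n<N}\lambda_n\le\mu$ and every step with $\gamma_n<1$ satisfies $5\mu^2\le\sigma_n\le\sigma_N-3\mu^2$ (Theorem 4.1).

Examples show that the restriction on $\mu$ cannot simply be dropped, and that $W_N=L_N$ fails for some under-relaxed schedules.

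**Existing convergence rate results.** For $\gamma_n\equiv1$ and variable $\lambda_n$, a bound of order $1/\sigma_N$ goes back to Brézis and Lions [3]. For constant $\lambda$, the scheme (1) is a Krasnosel'skiĭ–Mann iteration. Davis and Yin [8] and Matsushita [14] obtained little-$o$ rates for it with variable $\gamma_n$, and Cominetti, Soto and Vaisman [6] treated normed spaces. All these results concern settings with a nonincreasing residual. The analysis of Monteiro and Svaiter [15] permits varying parameters, but it bounds the best iterate and ergodic averages.

The closest earlier results are the exact rates of Lieder [12, Theorem 4.9], for constant $\lambda$ and constant $\gamma\in[1,2)$, and of Gu and Yang [11], for constant $\lambda$ and $\gamma=1$. The planar example we use appears in [11]. Theorem 4.1 contains both rates. For the smaller class of subdifferentials, see [17]. We know of no earlier last-iterate rate for (1) when both parameters vary freely.

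Our proof replaces the residual by a function that is within a factor $2$ of its square and does decrease. It is built from the $\varepsilon$-enlargement of $T$ [4] and the transportation formula [5]. Combining monotonicity inequalities into squares is the method of performance estimation [9, 11, 12]. Moving reference points were used for last-iterate bounds on subgradient methods in [18].

Section 2 constructs this function and proves its one-step properties. Sections 3–5 treat three ranges of $\gamma_n$, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Yosida approximation

Write $\operatorname{gra}T$ for the graph of $T$. For every $x$, the pair $(J_\lambda x,T_\lambda x)$ lies in $\operatorname{gra}T$ [2]. The facts in the next proposition are standard.

**Proposition 2.1.** *For $0<\lambda\le\mu$ and $x\in\mathbb H$,*
$$\|T_\mu x\|\le\|T_\lambda x\|\le\tfrac\mu\lambda\|T_\mu x\|.\tag{4}$$
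*In particular, $\|T_\mu x\|$ is continuous in $\mu$. The iterates of (1) satisfy*
$$\sum_nd_n\|T_{\lambda_n}(v_n)\|^2\le R^2.\tag{5}$$

**Proof.** For $g=T_\lambda x$ and $g'=T_\mu x$, monotonicity gives $\lambda\|g-g'\|^2\le(\mu-\lambda)\langle g-g',g'\rangle$. Hence $\langle g-g',g'\rangle\ge0$ and $\|g-g'\|\le\frac{\mu-\lambda}{\lambda}\|g'\|$, which give (4).

Next let $y=J_{\lambda_n}(v_n)$ and $g=T_{\lambda_n}(v_n)$. Then $v_n=y+\lambda_ng$ and $v_{n+1}=y-b_ng$, so
$$\|v_n-v^*\|^2-\|v_{n+1}-v^*\|^2=d_n\|g\|^2+2(\lambda_n+b_n)\langle g,y-v^*\rangle\ge d_n\|g\|^2.$$
Summation gives (5). □

**Proposition 2.2.** *For every $\mu>0$, we have $W_N(\mu)\ge L_N(\mu)\ge\dfrac1{\mathrm e(\sigma_N+\mu^2)}$.*

**Proof.** On $\mathbb R^2=\mathbb C$, take $T(v)=\mathrm i\omega v$ with $\omega^2=s$. Then
$$v_{n+1}=\frac{1-\mathrm i\omega b_n}{1+\mathrm i\omega\lambda_n}v_n,\qquad T_\mu(v)=\frac{\mathrm i\omega}{1+\mathrm i\omega\mu}v.$$
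This gives the first inequality. Since $1+s\lambda_n^2\le(1+sb_n^2)\mathrm e^{sd_n}$ and $1+s\mu^2\le\mathrm e^{s\mu^2}$, we have $L_N(\mu)\ge\sup_{s>0}s\,\mathrm e^{-s(\sigma_N+\mu^2)}$, which gives the second. □

**Remark (rescaling).** For $\omega>0$, replace $T$, $\lambda_n$, $\mu$ by $T/\omega$, $\omega\lambda_n$, $\omega\mu$. The iterates do not change. The numbers $d_n$ and $\sigma_n$ are multiplied by $\omega^2$, while $\|T_\mu(v_N)\|^2$, $W_N$ and $L_N$ are divided by $\omega^2$. We may therefore prove our estimates at any convenient scale.

### 2.2 A majorant of the residual

Let $\mathcal G$ be the set of triples $(z,w,\varepsilon)\in\mathbb H\times\mathbb H\times[0,\infty)$ such that
$$\langle y-z,g-w\rangle+\varepsilon\ge0\qquad\text{for all }(y,g)\in\operatorname{gra}T.$$
This is the graph of the $\varepsilon$-enlargement of $T$. We need one case of the transportation formula [5].

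**Proposition 2.3.** *Let $(z,w,\varepsilon)\in\mathcal G$, $(y,g)\in\operatorname{gra}T$ and $\theta\in[0,1]$. Put $D=\langle y-z,g-w\rangle+\varepsilon\ge0$. Then $\mathcal G$ contains the triple*
$$z'=\theta z+(1-\theta)y,\qquad w'=\theta w+(1-\theta)g,\qquad\varepsilon'=\theta^2\varepsilon+\theta(1-\theta)D.$$

**Proof.** Clearly $\varepsilon'\ge0$. For $(y_1,g_1)\in\operatorname{gra}T$,
$$\langle y_1-z',g_1-w'\rangle+\varepsilon'=\theta\big(\langle y_1-z,g_1-w\rangle+\varepsilon\big)+(1-\theta)\langle y_1-y,g_1-g\rangle\ge0.\quad□$$

For $\alpha,\beta>0$, $Z=(z,w,\varepsilon,\tau)\in\mathcal G\times[0,\infty)$ and $x,\xi\in\mathbb H$, define
$$F_{\alpha,\beta}(x,Z,\xi)=2\langle x-z,\xi\rangle+\frac{\|w+\tau\xi\|^2}{\beta}-\alpha\|\xi\|^2+\frac{2\varepsilon}{\tau+\sqrt{\alpha\beta}},$$
$$\Phi_{\alpha,\beta}(x)=\inf_Z\ \sup_\xi F_{\alpha,\beta}(x,Z,\xi),\qquad\Psi_m=\Phi_{m^2,1}\quad(m>0).$$

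**Proposition 2.4.**

*(a) $\Phi_{\alpha,\beta}=\Psi_m/\beta$ for $m=\sqrt{\alpha/\beta}$, and $\Psi_m$ is nonincreasing in $m$.*

*(b) $\|T_mx\|^2\le\Psi_m(x)\le\min\{2\|T_mx\|^2,\ \|x-v^*\|^2/m^2\}$.*

*(c) $\sqrt{\Psi_m}$ is Lipschitz with constant $1/m$.*

**Proof.** Write $F=F_{m^2,1}$.

(a) Replace $\tau$ by $\beta\tau$ and $\xi$ by $\xi/\beta$ in $F_{\alpha,\beta}$ to get $F/\beta$. Also, $F$ is nonincreasing in $m$.

(b) For $(y,g)\in\operatorname{gra}T$, the choice $Z=(y,g,0,0)$ gives $\Psi_m(x)\le\|x-y\|^2/m^2+\|g\|^2$. The upper bounds follow by taking $(J_mx,T_mx)$ and $(v^*,0)$.

For the lower bound, let $y=J_mx$ and $g=T_mx$. Given $Z$, take $\xi=(g-w)/(m+\tau)$. Then $w+\tau\xi=g-m\xi$ and $x=y+mg$, so
$$F(x,Z,\xi)=\|g\|^2+\frac{2(\langle y-z,g-w\rangle+\varepsilon)}{m+\tau}\ge\|g\|^2.$$

(c) For $\theta\in(0,1)$, put $Z_\theta=(z,w,\varepsilon,\theta\tau)$. A termwise comparison gives
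$$F(x+u,Z_\theta,\xi)\le\theta^{-1}F(x,Z,\theta\xi)+2\langle u,\xi\rangle-(1-\theta)m^2\|\xi\|^2.$$
Hence $\Psi_m(x+u)\le\Psi_m(x)/\theta+\|u\|^2/((1-\theta)m^2)$. The infimum of the right side over $\theta$ is $(\sqrt{\Psi_m(x)}+\|u\|/m)^2$. □

### 2.3 Some one-step properties

We now consider a single step of (1), written as
$$(y,g)\in\operatorname{gra}T,\qquad x=y+\lambda g,\qquad x'=y-bg,\qquad-\lambda<b\le\lambda.$$
Put $h=\lambda+b>0$ and $d=\lambda^2-b^2$. The following criterion is the basis of all our upper bounds.

**Lemma 2.5.** *Let $\alpha,\beta,\alpha',\beta',k,r>0$ and $r'\in\mathbb R$ satisfy*
$$r'\le\frac{kr}{k+r},\qquad r'\le\sqrt{\alpha'\beta'}.\tag{6}$$
*Suppose that the matrix*
$$M=\begin{pmatrix}\beta'-\beta&\beta\lambda-r&\beta'b+r'\\ \beta\lambda-r&2\lambda(k+r)-\alpha-\beta\lambda^2&-k(\lambda-b)\\ \beta'b+r'&-k(\lambda-b)&\alpha'+\beta'b^2-2b(k-r')\end{pmatrix}$$
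*is positive semidefinite. Then $\Phi_{\alpha',\beta'}(x')\le\Phi_{\alpha,\beta}(x)$.*

**Proof.** *Step 1.* For $G,\xi,\xi'$ in any real Hilbert space, define
$$S(G,\xi,\xi')=2\langle G+k(\xi-\xi'),\lambda\xi+b\xi'\rangle+\frac{\|G-r\xi\|^2}\beta-\frac{\|G-r'\xi'\|^2}{\beta'}-\alpha\|\xi\|^2+\alpha'\|\xi'\|^2.$$
We claim that $S\ge0$. Put $\eta'=(G-r'\xi')/\beta'$, $\Gamma=\eta'-b\xi'$ and $\eta=\Gamma-\lambda\xi$. Then $\lambda\xi+b\xi'=\eta'-\eta$, and
$$\frac{\|G-r\xi\|^2}\beta\ge2\langle G-r\xi,\eta\rangle-\beta\|\eta\|^2,\qquad\frac{\|G-r'\xi'\|^2}{\beta'}=2\langle G-r'\xi',\eta'\rangle-\beta'\|\eta'\|^2.$$
On substitution the terms in $G$ cancel, leaving
$$S\ge2k\langle\xi-\xi',\lambda\xi+b\xi'\rangle-\alpha\|\xi\|^2-2r\langle\xi,\eta\rangle-\beta\|\eta\|^2+\alpha'\|\xi'\|^2+2r'\langle\xi',\eta'\rangle+\beta'\|\eta'\|^2.$$
Insert $\eta=\Gamma-\lambda\xi$ and $\eta'=\Gamma+b\xi'$. The right side becomes $\sum_{i,j}M_{ij}\langle X_i,X_j\rangle$ with $(X_1,X_2,X_3)=(\Gamma,\xi,\xi')$. It is therefore nonnegative.

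*Step 2.* Put $c'=\sqrt{\alpha'\beta'}-r'\ge0$ and $c=kc'/(k+c')$. Step 1, applied to real numbers, gives
$$0\le S(-kc',\,k+c',\,k)=(k+c')^2\Big(\frac{(r+c)^2}\beta-\alpha\Big).$$
Hence
$$r+c\ge\sqrt{\alpha\beta}.\tag{7}$$

*Step 3.* Given $Z=(z,w,\varepsilon,\tau)$, set
$$\ell=\tau+r,\qquad\theta=\frac k{k+\ell},\qquad\tau'=\theta\ell-r'.$$
Since $\theta\ell\ge kr/(k+r)$, condition (6) gives $\tau'\ge0$. Take $D$ and $(z',w',\varepsilon')$ from Proposition 2.3, and let $Z'=(z',w',\varepsilon',\tau')$. With $p=y-z$ and $q=g-w$, we have
$$x-z=p+\lambda g,\qquad x'-z'=\theta p-bg,\qquad w'=g-\theta q.$$

Given $\xi'\in\mathbb H$, choose
$$\xi=\theta\xi'+\frac q{k+\ell},\qquad G=g-k(\xi-\xi').$$
Then $q=k(\xi-\xi')+\ell\xi$ and $\theta q=k(\xi-\xi')+\theta\ell\xi'$. It follows that
$$w+\tau\xi=G-r\xi,\qquad w'+\tau'\xi'=G-r'\xi'.$$
Since $\tau'+\sqrt{\alpha'\beta'}=\theta\ell+c'$, we obtain
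$$F_{\alpha,\beta}(x,Z,\xi)-F_{\alpha',\beta'}(x',Z',\xi')=S(G,\xi,\xi')+2E,$$
where
$$E=\frac{\langle p,q\rangle}{k+\ell}+\frac\varepsilon{\tau+\sqrt{\alpha\beta}}-\frac{\varepsilon'}{\theta\ell+c'}.$$
Now substitute $\langle p,q\rangle=D-\varepsilon$ and $\varepsilon'=\theta^2\varepsilon+\theta(1-\theta)D$, and use the identity
$$\frac1{k+\ell}+\frac{\theta^2}{\theta\ell+c'}=\frac1{\ell+c}.$$
This gives
$$E=\frac{c'D}{(k+\ell)(\theta\ell+c')}+\Big(\frac1{\tau+\sqrt{\alpha\beta}}-\frac1{\tau+r+c}\Big)\varepsilon,$$
which is nonnegative by (7).

Thus $\sup_{\xi'}F_{\alpha',\beta'}(x',Z',\xi')\le\sup_\xi F_{\alpha,\beta}(x,Z,\xi)$. Taking the infimum over $Z$ proves the lemma. □

We use two choices of the coefficients. The first works for every step.

**Lemma 2.6.** *Let $m>\lambda$ and $m'\ge\lambda$. Then $\Psi_{m'}(x')\le\Psi_m(x)$ under either of the following conditions:*

*(i) $m'^2\ge m^2-\frac34d$;*

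*(ii) $m^2\ge2\lambda^2$ and $m'^2\ge m^2-d$.*

**Proof.** Let $\delta=\max\{m^2-\lambda^2,-\lambda b\}>0$. In Lemma 2.5 take
$$\alpha=m^2,\quad\alpha'=m'^2,\quad\beta=\beta'=1,\quad r=\lambda,\quad r'=-b,\quad k=\delta/h.$$
The conditions (6) reduce to $\delta\ge-\lambda b$ and $m'\ge-b$, so they hold. Put
$$a=k(\lambda-b),\qquad\rho=\delta-m^2+\lambda^2,\qquad j=m'^2-m^2+d,$$
all of which are nonnegative. The first row and column of $M$ vanish, and the remaining block is
$$\begin{pmatrix}a+\rho&-a\\-a&a-\rho+j\end{pmatrix}.$$

If $\rho=0$, this block is positive semidefinite. If $\rho>0$, then $b<0$, $\rho<\delta=\lambda|b|$ and $m^2<2\lambda^2$. So (i) holds, and
$$\frac{\rho^2}{a+\rho}\le\frac{\delta^2}{a+\delta}=\frac{|b|h}2\le\frac d4\le j.$$
The determinant $j(a+\rho)-\rho^2$ is therefore nonnegative, as required. □

The second choice reproduces the contraction factor of the planar example.

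**Lemma 2.7.** *Let $P=1+\lambda^2$, $Q=1+b^2$, $0<t<1/P$ and $t'=t+d/(PQ)$. Suppose that either $b\ge0$, or*
$$4\chi\le t\le1-3\chi\quad\text{for some }\chi\in[\lambda^2/P,\ 1/8].$$
*Then $t'<1$ and*
$$\Phi_{1-t',t'}(x')\le\frac QP\,\Phi_{1-t,t}(x).$$

**Proof.** Put $\delta=1/P-t=1/Q-t'$. Then $0<\delta P<1$ and $t'<1$. In Lemma 2.5 take
$$\alpha=P(1-t)=\lambda^2+\delta P,\qquad\beta=Pt=1-\delta P,\qquad r=\lambda-\delta Pb>0,$$
$$\alpha'=Q(1-t')=b^2+\delta Q,\qquad\beta'=Qt'=1-\delta Q,\qquad r'=\delta Q\lambda-b,$$
and $k=\delta PQ/h$. We have the identities
$$2\lambda Q+h(\lambda^2-2\lambda b-1)=(\lambda-b)P,\qquad h(1+2\lambda b-b^2)-2bP=(\lambda-b)Q.$$
Using them for the last two diagonal entries, we find
$$M=\frac{\delta(\lambda-b)}h\,uu^{\mathsf T},\qquad u=(h,-P,Q)^{\mathsf T}.$$
So $M$ is positive semidefinite.

Expansion also gives
$$k(r-r')-rr'=\delta Q\beta+br,\qquad\alpha'\beta'-r'^2=\delta Q\big(Q\beta+2b(\lambda-b)\big).\tag{8}$$
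For (6), it suffices that both quantities be nonnegative. This is immediate if $b\ge0$.

Suppose that $b<0$. The second quantity is nonnegative because
$$Q\beta\ge4P\chi\ge4\lambda^2\ge2|b|(\lambda+|b|).$$
For the first, use $b^2/Q\le\chi$, $\lambda|b|\le P\chi$ and $\delta\ge1-\chi-t$ to get
$$\delta Q\beta+br=\delta PQ\Big(t-\frac{b^2}Q\Big)-\lambda|b|\ge P\big[(1-\chi-t)(t-\chi)-\chi\big].$$
The product $(1-\chi-t)(t-\chi)$ is concave in $t$. Its values at $t=4\chi$ and $t=1-3\chi$ are $3\chi(1-5\chi)$ and $2\chi(1-4\chi)$. Both are at least $\chi$, since $\chi\le1/8$.

Lemma 2.5 now applies. By Proposition 2.4(a), its conclusion reads $\Phi_{1-t',t'}(x')/Q\le\Phi_{1-t,t}(x)/P$. □

To apply Lemma 2.7 along the iteration, we write
$$P_n=1+\lambda_n^2,\qquad Q_n=1+b_n^2,\qquad a_n=\frac{d_n}{P_nQ_n}=\frac1{Q_n}-\frac1{P_n},\qquad\chi=\frac{\mu^2}{1+\mu^2}.$$
Note that
$$a_n\ge\chi(1-\chi)\frac{d_n}{\mu^2}\qquad\text{if }\lambda_n\le\mu.\tag{9}$$
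Let $t_n=t_0+\sum_{j<n}a_j$. Suppose that Lemma 2.7 applies with $t=t_n$ at each step $n<K$, and that $t_K=1/(1+m^2)$. Proposition 2.4 gives $\Psi_m=t_K\Phi_{1-t_K,t_K}$ and $\Phi_{1-t_0,t_0}(v_0)\le R^2/(1-t_0)$. Therefore
$$\Psi_m(v_K)\le\frac{R^2}{(1-t_0)(1+m^2)}\prod_{n<K}\frac{Q_n}{P_n}.\tag{10}$$

## 3 Case 1: $\gamma_n\in(0,2]$

### 3.1 Convergence rate with exact resolvents

We first extend (2) to arbitrary schedules. We also show that the squared residual never exceeds twice any of its earlier values.

**Theorem 3.1.** *Let $\gamma_n\in(0,2]$ and $0<\lambda_n\le\mu$ for $n<N$. Then*
$$\|T_\mu(v_N)\|^2\le\frac{R^2}{\sigma_N+\frac23\mu^2},\qquad\text{and}\qquad\|T_\mu(v_N)\|^2\le2\|T_\mu(v_n)\|^2\quad(0\le n\le N).$$

**Proof.** By continuity in $\mu$, we may assume that $\mu>\max_{n<N}\lambda_n$. Define $m_n>0$ by
$$m_n^2=\max\Big\{\mu^2+\tfrac34(\sigma_N-\sigma_n),\ \tfrac23\mu^2+\sigma_N-\sigma_n\Big\}.\tag{11}$$
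Then $m_n\ge m_N=\mu$.

If $\sigma_N-\sigma_n\le\frac43\mu^2$, then $m_{n+1}^2=m_n^2-\frac34d_n$. Otherwise $m_n^2\ge2\mu^2$ and $m_{n+1}^2\ge m_n^2-d_n$. Lemma 2.6 thus gives $\Psi_{m_{n+1}}(v_{n+1})\le\Psi_{m_n}(v_n)$ in both cases. By Proposition 2.4(b),
$$\|T_\mu(v_N)\|^2\le\Psi_{m_n}(v_n)\qquad(0\le n\le N).\tag{12}$$
The two assertions follow from $\Psi_{m_0}(v_0)\le R^2/m_0^2$ and $\Psi_{m_n}(v_n)\le\Psi_\mu(v_n)\le2\|T_\mu(v_n)\|^2$. □

The next theorem identifies the leading constant. Together with Theorem 3.1, it proves (3).

**Theorem 3.2.** *Let $\gamma_n\in(0,2]$ and $0<\lambda_n\le\mu$ for $n<N$. If $\sigma_N>7\mu^2$, then*
$$\frac1{\mathrm e(\sigma_N+\mu^2)}\le W_N(\mu)\le\frac1{\mathrm e(\sigma_N-7\mu^2)}.$$

**Proof.** The lower bound is Proposition 2.2. For the upper bound, we may again assume that $\mu>\max_{n<N}\lambda_n$.

Let $K$ be the largest index with $\sigma_N-\sigma_K\ge\frac{10}3\mu^2$. Since $d_K\le\mu^2$,
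$$\sigma_K>\sigma_N-\tfrac{13}3\mu^2>\tfrac83\mu^2.\tag{13}$$
By (11), $m_K\ge2\mu$. So (12) gives $\|T_\mu(v_N)\|^2\le\Psi_{2\mu}(v_K)$, and this holds at every scale.

We choose the scale so that $\mu^2\le1/8$ and
$$4\chi+\sum_{n<K}a_n+\frac{4\mu^2}{1+4\mu^2}=1.\tag{14}$$
Such a scale exists. The left side is continuous in the scale factor and tends to $0$ with it. At $\mu^2=1/8$, (9) and (13) show that it is at least $\frac49+\frac83\cdot\frac8{81}+\frac13>1$.

Now $\chi\le1/9$ and $4\mu^2/(1+4\mu^2)\ge3\chi$. Set $t_0=4\chi$. By (14), $t_K=1/(1+4\mu^2)$, and for $n<K$,
$$4\chi\le t_n\le1-3\chi<1/P_n.$$
Lemma 2.7 applies at all these steps. Moreover,
$$\prod_{n<K}\frac{Q_n}{P_n}=\prod_{n<K}\Big(1-\frac{d_n}{P_n}\Big)\le\exp\Big(-\frac{\sigma_K}{1+\mu^2}\Big)\le\frac{1+\mu^2}{\mathrm e\,\sigma_K}.$$
Since $(1+4\mu^2)/(1+\mu^2)=1+3\chi$, inequality (10) gives
$$\|T_\mu(v_N)\|^2\le\frac{R^2}{\mathrm e\,\sigma_K(1+3\chi)(1-4\chi)}.$$

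Finally, $(1+3\chi)(1-4\chi)\ge1-\frac73\chi$ because $\chi\le1/9$. Also, (9) and (14) imply $\chi\sigma_K\le\mu^2$. By (13), the denominator is at least
$$\mathrm e\big(\sigma_K-\tfrac73\mu^2\big)\ge\mathrm e(\sigma_N-7\mu^2).\quad□$$

**Remark.** For constant parameters and $\mu=\lambda$, Theorem 3.1 differs from (2) only in the additive term of the denominator, which is $\frac23\lambda^2$ instead of $\gamma(2-\gamma)\lambda^2$. Theorem 3.2 is stronger than (2) once $\sigma_N\ge12\lambda^2$.

For a fixed operator and starting point, the rate is better than the worst case.

**Theorem 3.3.** *Let $\gamma_n\in(0,2]$ and $0<\lambda_n\le\mu$ for all $n$, and suppose that $\sigma_N\to\infty$. Then $\|T_\mu(v_N)\|^2=o(1/\sigma_N)$.*

*If in addition $\inf\lambda_n>0$ and $0<\inf\gamma_n\le\sup\gamma_n<2$, then $\|T_{\lambda_N}(v_N)\|^2=o(1/N)$.*

**Proof.** Theorem 3.1 and (4) give $\|T_\mu(v_N)\|^2\le2\|T_{\lambda_n}(v_n)\|^2$ for $n\le N$. Hence, for $K<N$,
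$$(\sigma_N-\sigma_K)\|T_\mu(v_N)\|^2\le2\sum_{n\ge K}d_n\|T_{\lambda_n}(v_n)\|^2.$$
Let $N\to\infty$ and then $K\to\infty$, using (5). The last assertion follows from (4) and $\inf d_n>0$. □

The index $\mu$ has to keep pace with the proximal parameters.

**Example 2.** On $\mathbb R$, let $T$ be the sum of a constant $c>0$ and the normal cone operator of $[0,\infty)$. Then $v^*=0$ and $T_\lambda(x)=\min\{c,x/\lambda\}$.

Take $v_0=1$, $\gamma_{N-1}\in(1,2)$, $\lambda_{N-1}=\max_{n<N}\lambda_n$, and
$$c=\Big(\lambda_{N-1}+\sum_{n<N-1}\gamma_n\lambda_n\Big)^{-1}.$$
Then $T_{\lambda_n}(v_n)=c$ for all $n<N$, and $v_N=-b_{N-1}c$. Let $\lambda_{N-1}\to\infty$ with $\mu$ and the other parameters fixed. Then $\sigma_N\to\infty$, while $|T_\mu(v_N)|\to(\gamma_{N-1}-1)/\mu>0$.

### 3.2 Convergence rate with inexact resolvents

Consider the inexact scheme
$$v_{n+1}=\gamma_nu_n+(1-\gamma_n)v_n,\qquad\|u_n-J_{\lambda_n}(v_n)\|\le\epsilon_n.\tag{15}$$
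The following result extends [7, Theorem 3.2] to varying parameters. For a single nonexpansive map, a bound of the same shape appears in [1].

**Theorem 3.4.** *Let $\gamma_n\in(0,2]$ and $0<\lambda_n\le\mu$ for all $n$. The iterates of (15) satisfy*
$$\|T_\mu(v_N)\|\le\frac R{\sqrt{\sigma_N+\frac23\mu^2}}+\sum_{n<N}\frac{\gamma_n\epsilon_n}{\sqrt{\sigma_N-\sigma_{n+1}+\frac23\mu^2}}.$$
*If $\inf d_n>0$ and $\epsilon_n=O((n+1)^{-\kappa})$ with $\kappa>1$, then $\|T_\mu(v_N)\|^2=O(1/N)$.*

**Proof.** As before, assume that $\mu>\max_{n<N}\lambda_n$, and take $m_n$ from (11). The point $v_{n+1}$ is within $\gamma_n\epsilon_n$ of the exact step from $v_n$. Lemma 2.6 and Proposition 2.4(c) give
$$\sqrt{\Psi_{m_{n+1}}(v_{n+1})}\le\sqrt{\Psi_{m_n}(v_n)}+\frac{\gamma_n\epsilon_n}{m_{n+1}}.$$
Summation and Proposition 2.4(b) prove the bound. Under the additional assumptions, the terms with $n\le N/2$ contribute $O(N^{-1/2})$, and the others contribute $O(N^{1/2-\kappa})$. □

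## 4 Case 2: $\gamma_n\in[1,2]$ near both ends of the schedule

Under-relaxed steps prevent the use of Lemma 2.7 only when $t$ is near $0$ or $1$. If they do not occur there, the planar example is exactly the worst case.

**Theorem 4.1.** *Let $\mu>0$ and $\lambda_n>0$. Assume one of the following conditions.*

*(i) For all $n<N$, we have $\gamma_n\in[1,2]$ and $(\gamma_n-1)\lambda_n\le\mu$.*

*(ii) For all $n<N$, we have $\gamma_n\in(0,2]$ and $\lambda_n\le\mu$, and every $n<N$ with $\gamma_n<1$ satisfies $5\mu^2\le\sigma_n\le\sigma_N-3\mu^2$.*

*Then*
$$W_N(\mu)=\sup_{s>0}\ \frac s{1+s\mu^2}\prod_{n<N}\frac{1+s(\gamma_n-1)^2\lambda_n^2}{1+s\lambda_n^2}.$$

**Proof.** By Proposition 2.2, it suffices to show that $W_N(\mu)\le L_N(\mu)$. Fix $t_0\in(0,1)$ and $m>\mu$. Rescale, with $m$ scaled like $\mu$, so that
$$t_0+\sum_{n<N}a_n+\frac{m^2}{1+m^2}=1.\tag{16}$$
This is possible by continuity. The left side tends to $t_0$ as the scale factor tends to $0$, and it exceeds $1$ for large factors.

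Then $t_N=1/(1+m^2)$. Since $|b_n|\le\mu<m$,
$$\frac1{P_n}-t_n=\frac1{Q_n}-t_{n+1}\ge\frac1{Q_n}-\frac1{1+m^2}>0.$$
So Lemma 2.7 applies at every step with $\gamma_n\ge1$.

Suppose that some step has $\gamma_n<1$. Then (ii) holds and $\sigma_N\ge8\mu^2$. At the scale where $\chi=1/8$, (9) shows that the left side of (16) exceeds $8\cdot\frac7{64}+\frac18=1$. We may therefore choose the scale in (16) with $\chi\le1/8$. At each under-relaxed step, (9) and (16) then give
$$t_n\ge5\chi(1-\chi)\ge4\chi,\qquad1-t_n\ge\chi+3\chi(1-\chi)\ge3\chi.$$
So Lemma 2.7 applies at these steps too.

Now use (10), and take $s=1$ in the definition of $L_N(m)$:
$$\|T_m(v_N)\|^2\le\Psi_m(v_N)\le\frac{L_N(m)}{1-t_0}R^2\le\frac{L_N(\mu)}{1-t_0}R^2.$$
The inequality between the outer terms does not depend on the scale. Let $t_0\downarrow0$ and $m\downarrow\mu$ to finish the proof. □

**Remark.** Condition (ii) holds whenever all $\lambda_n\le\mu$ and the schedule begins with five, and ends with three, classical proximal steps of parameter $\mu$. The relaxation factors in between are arbitrary in $(0,2]$.

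For constant $\lambda=\mu$ and constant $\gamma\in[1,2)$, the theorem gives
$$W_N(\lambda)=\lambda^{-2}\sup_{0<u<1}u\big(1-\gamma(2-\gamma)u\big)^N,$$
which is the rate of [11, 12].

Some condition on under-relaxed steps is needed.

**Example 3.** Let $N=1$, $\lambda_0=\mu=1$ and $\gamma_0=1/4$. Then $L_1(1)=9/16$. For the operator of Example 2 with $c=4/5$ and $v_0=1$, we get $v_1=T_1(v_1)=4/5$. Thus $W_1(1)\ge16/25>L_1(1)$.

## 5 Case 3: $\gamma_n$ may exceed $2$

As in [7, Section 5], larger factors are admissible when $T$ is $\nu$-cocoercive for some $\nu>0$. This means that $\langle g-g',y-y'\rangle\ge\nu\|g-g'\|^2$ on $\operatorname{gra}T$.

**Theorem 5.1.** *Let $T$ be maximal monotone and $\nu$-cocoercive. Let $0<\lambda_n\le\mu$ and $0<\gamma_n\le2+2\nu/\lambda_n$ for $n<N$, and put*
$$\tilde\sigma_N=\sum_{n<N}\gamma_n\lambda_n\big(2(\lambda_n+\nu)-\gamma_n\lambda_n\big).$$
*Then*
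$$\|T_\mu(v_N)\|^2\le\frac{R^2}{\max\big\{\tilde\sigma_N+\frac23(\mu+\nu)^2,\ \mathrm e\big(\tilde\sigma_N-7(\mu+\nu)^2\big)\big\}}.$$

**Proof.** Let $\tilde T$ have the graph $\{(y-\nu g,g):(y,g)\in\operatorname{gra}T\}$. It is monotone and has the same roots as $T$. Since $y+\lambda g=(y-\nu g)+(\lambda+\nu)g$, the operator $I+(\lambda+\nu)\tilde T$ is onto. Hence $\tilde T$ is maximal monotone and $T_\lambda=\tilde T_{\lambda+\nu}$.

The iteration is therefore (1) for $\tilde T$, with proximal parameters $\lambda_n+\nu$ and relaxation factors $\gamma_n\lambda_n/(\lambda_n+\nu)\in(0,2]$. Apply Theorems 3.1 and 3.2 with index $\mu+\nu$. □

## 6 Conclusions

The last-iterate rate of the generalized PPA does not depend on monotonicity of the residual or on slow variation of the parameters. For all schedules with $\gamma_n\in(0,2]$ and $\lambda_n\le\mu$, the reciprocal of the worst-case squared residual is $\mathrm e\,\sigma_N+O(\mu^2)$, with an absolute constant in the error term. Under either condition of Theorem 4.1, the worst case is given exactly by planar skew operators.

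We have not determined the exact value when under-relaxed steps occur near the ends of the schedule. In that case (3) locates its reciprocal within $8\mathrm e\mu^2$, and Example 3 shows that other extremal operators can appear.
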